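# Existential Rule Languages over Finite Structures: Characterizations within AC⁰ and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Jiang characterized existential rule languages by preservation properties, but their passage from first-order logic to rules fails over finite structures. We recover it for linear, guarded and clique-guarded tuple-generating dependencies (TGDs), under a hypothesis weaker than first-order definability. Fix a finite signature without nullary relations, and allow empty rule bodies. A class of finite structures is definable by finitely many such rules iff it lies in non-uniform AC⁰, has the basic closure properties of TGDs, and is closed under the matching kind of union. No bound on the size of the rules is assumed. It follows that rewritability of first-order sentences into these three languages over finite structures is coRE-complete. For unrestricted TGDs and for generalized dependencies we show that the same problem is $\Sigma^0_2$-complete, so no co-recursively enumerable preservation property can characterize them.

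## 1 Introduction

Existential rules serve as integrity constraints in databases and as ontologies in knowledge representation. The basic language is that of tuple-generating dependencies (TGDs). Its guarded and linear fragments are widely used because they make query answering decidable [Calì et al., 2012]. A model-theoretic characterization describes such a language by the operations under which its classes of models are closed. Since databases are finite, one wants characterizations that speak of finite structures only.

Zhang et al. [2020] gave a chain of characterizations leading from first-order logic to linear TGDs. Its first link says that a first-order sentence is equivalent to finitely many generalized dependencies (GDs) iff it is preserved under globally-homomorphic preimages. This link uses compactness, and they showed that it is false over finite structures. Their finite characterizations therefore apply only to classes already given by finitely many rules.

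Console et al. [2021] and Calautti et al. [2025] characterize arbitrary classes of structures. They obtain finiteness of the rule set from locality or compatibility conditions whose parameters bound the numbers of variables in the rules. The question remains whether such bounds follow from closure properties and first-order definability in the finite.

We show that they do for linear, guarded and clique-guarded TGDs, and that first-order definability is more than is needed. A class of finite structures is definable by finitely many of these rules iff it has the relevant closure properties and is recognized by circuits of constant depth and polynomial size. The circuits need not be uniform. Signatures here are finite and have no nullary relations, and rule bodies may be empty. The result covers first-order sentences, sentences that use built-in relations invariantly, and infinite sets of rules.

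For TGDs, GDs and the languages between them, we prove that no co-recursively enumerable preservation property gives a characterization within first-order logic over finite structures. We also determine the complexity of the corresponding rewritability problems, and we correct two statements of Zhang et al. [2020] (Example 10 and Section 4). Frontier-guarded TGDs are not covered by our results.

## 2 Preliminaries

### 2.1 Notations and Conventions

A *signature* consists of finitely many constant symbols and finitely many relation symbols of positive arity. All structures are finite, and classes are closed under isomorphism. We use the same letter for a structure and its domain. A *fact* of a structure is a relational atom true in it. Substructures are induced.

An element is *named* if it interprets a constant symbol. For $U\subseteq A$, we write $A[U]$ for the possibly empty substructure on $U$ and the named elements. Two distinct unnamed elements are *adjacent* if they occur in a common fact. A *clique* is a set of pairwise adjacent unnamed elements. An unnamed element that occurs in no fact is *isolated*.

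A homomorphism is *strict* if it also reflects facts. If there is a strict homomorphism from $A$ onto $B$, then $B$ is a *strictly-homomorphic image* of $A$, and $A$ is a *strictly-homomorphic preimage* of $B$. A structure is *separated* if distinct constant symbols name distinct elements. In that case we identify its named elements with the set $C$ of constant symbols. Every structure has a separated strictly-homomorphic preimage.

Let $M$ be separated, let $Y\supseteq C$, and let $p:Y\to M$ fix $C$. The *pullback* of $M$ along $p$ is the structure on $Y$ whose facts are all atoms that $p$ maps to facts. If $p$ is onto, the pullback is a strictly-homomorphic preimage of $M$.

A substructure $A$ of $B$ is a *retract* if some homomorphism $B\to A$ is the identity on $A$. Zhang et al. [2020] call $A$ a *globally-homomorphic preimage* of $B$ if for each tuple $\vec a$ in $A$ there is a tuple $\vec b$ in $B$ with homomorphisms in both directions between $(A,\vec a)$ and $(B,\vec b)$. Letting $\vec a$ enumerate $A$ shows that, in the finite, these preimages are exactly the isomorphic copies of retracts.

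The *trivial* structure has one element and all possible facts. The *sharp* structure is the trivial one with an isolated element added.

### 2.2 Existential Rule Languages

A *GD* is a sentence
$$\forall\vec x\,\big(\phi(\vec x)\to\exists\vec y\,(\psi_1\vee\dots\vee\psi_n)\big),$$
where $n\ge0$ and the *body* $\phi$ and the $\psi_i$ are possibly empty conjunctions of atoms, with equalities allowed. It is a *TGD* if $n=1$, no equality occurs, and each variable of $\vec x$ occurs in $\phi$. Embedded dependencies (EDs) and disjunctive embedded dependencies (DEDs) lie between TGDs and GDs. A TGD is

- *linear* if its body has at most one atom;
- *guarded* if its body is empty or has an atom containing all of $\vec x$;
- *clique-guarded* if any two variables of $\vec x$ occur together in a body atom.

The last notion follows Grädel's [2002] clique guards. Each of the three languages is contained in the next.

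### 2.3 Circuits

A class is in AC⁰ if, for each $N$, its members with domain $\{1,\dots,N\}$ are recognized by an unbounded fan-in Boolean circuit of depth $O(1)$ and size $N^{O(1)}$. The input bits record the facts and the values of the constants. Every first-order definable class is in AC⁰, even if the sentence uses arbitrary built-in relations invariantly [Libkin, 2004].

A *$(k,n)$-network* $\Gamma$ is a graph with layers $L_0=\{s\}$, $L_1,\dots,L_{k-1}$ of size $n$, and $L_k=\{s'\}$. Its edges form partial matchings between consecutive layers, and it is encoded by one bit for each possible edge. Each component is a path that meets each layer at most once. The network is *linked* if $s$ and $s'$ lie in the same component.

Deciding this amounts to computing the $(1,1)$-entry of a product of $k$ sub-permutation matrices. Rossman [2024, Theorem 1.6] showed that formulas of depth $d+1$ for that problem need size $n^{\Omega(dk^{1/(2d)})}$ when $d\le\log k$ and $k\le\log^*n$. Expanding circuits into formulas gives the following statement, which also follows from [Beame et al., 1998].

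**Theorem 1** ([Beame et al., 1998; Rossman, 2024])**.** *For all $d$ and $c$ there is $k\ge2$ such that no circuits of depth $d$ and size $O(n^c)$ decide whether a $(k,n)$-network is linked.*

## 3 Model-theoretic Characterizations

We begin with the large languages and then turn to the restricted ones. The longer proofs are in the appendix.

### 3.1 Generalized Dependencies and TGDs

Call a class *admissible* if it contains the trivial and the sharp structure and is closed under retracts, direct products, and strictly-homomorphic images and preimages. These are the conditions that Zhang et al. [2020] use to pass from first-order logic to TGDs.

**Proposition 2** ([Zhang et al., 2020])**.** *The finite models of any set of TGDs form an admissible class.*

Admissibility does not make a first-order class definable by rules, and the failure can encode a hard decision problem. Let $\mathrm{FIN}$ be the set of indices of Turing machines that halt on only finitely many inputs.

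**Theorem 3.** *From an index $e$ one can compute a signature and a first-order sentence $\varphi_e$ over it such that:*

1. *the finite models of $\varphi_e$ form an admissible class;*
2. *if $e\in\mathrm{FIN}$, then $\varphi_e$ is equivalent over finite structures to a finite set of TGDs;*
3. *if $e\notin\mathrm{FIN}$, then $\varphi_e$ is not equivalent over finite structures to any finite set of GDs.*

### 3.2 Clique-guarded TGDs

The *union* of structures that interpret the constants alike collects their elements and their facts. A family of such structures is *coherent* if any two members have the same facts on the intersection of their domains. Each member is then a substructure of the union. Following Zhang et al. [2020], we call the union of a coherent pair a *disjoint union*.

**Proposition 4.** *Clique-guarded TGDs are preserved under disjoint unions.*

*Proof.* No fact of $A\cup B$ meets both $A\setminus B$ and $B\setminus A$. Hence a match of a clique-guarded body lies inside one of the substructures $A$ and $B$, and the head is satisfied there. ∎

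**Theorem 5.** *A class of finite structures is definable by a finite set of clique-guarded TGDs iff it is admissible, closed under disjoint unions, and in* AC⁰.

The proof bounds first the bodies and then the heads of the rules. Fix an admissible class $\mathcal K$. For a separated structure $A$, call $U\subseteq A$ *certified in $A$* if some $B\in\mathcal K$ has $A[U]$ as a substructure and has a homomorphism to $A$ that is the identity on $A[U]$. We use two immediate facts.

- **(C1)** Subsets of certified sets are certified. A set that lies in a substructure belonging to $\mathcal K$ is certified. By closure under retracts, $A\in\mathcal K$ iff the whole domain is certified in $A$.
- **(C2)** If $U$ is certified in $A$ and a homomorphism $h:A\to A'$ maps $A[U]$ isomorphically onto $A'[h(U)]$, then $h(U)$ is certified in $A'$.

**Lemma 6.** *Let $\mathcal K$ be admissible, closed under disjoint unions, and in* AC⁰*. There is a number $r$ such that, in every separated structure $A$, every minimal uncertified set $U$ has at most $r$ elements and is a clique of $A[U]$ with no element isolated in $A[U]$.*

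To bound the heads we weaken the notion of retract. Let $Z$ be a substructure of $M$, and let $M^{\le t}$ be the set of nonempty words over $M$ of length at most $t$. Two words are *comparable* if one is a prefix of the other. Let $\varepsilon:Z\sqcup M^{\le t}\to M$ fix $Z$ and send each word to its last letter.

The structure $\mathbb E_t(M,Z)$ has domain $Z\sqcup M^{\le t}$ and the constants of $Z$. An atom is one of its facts iff the words in it are pairwise comparable and $\varepsilon$ maps it to a fact of $M$. This is the Ehrenfeucht–Fraïssé construction of Abramsky and Shah [2021], with $Z$ as parameters. We call $Z$ a *$t$-retract* of $M$ if some homomorphism $\mathbb E_t(M,Z)\to Z$ is the identity on $Z$.

The next theorem is the main step.

**Theorem 7.** *Let $\mathcal K$ be admissible, closed under disjoint unions, and in* AC⁰*. There is a number $t$ such that every $t$-retract of a separated member of $\mathcal K$ belongs to $\mathcal K$.*

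It remains to turn these bounds into rules. A *pattern* is a separated, possibly empty structure $Q$ without isolated elements. Let $\phi_Q(\vec x)$ be the conjunction of its facts, with the unnamed elements read as variables $\vec x$.

**Lemma 8.** *Let $\mathcal K$ be admissible and $t\ge1$. For each pattern $Q$ there are a separated $F_Q\in\mathcal K$ containing the elements and facts of $Q$, and a TGD $\sigma_Q$ with body $\phi_Q$ that holds throughout $\mathcal K$, with the following property.*

*Let $Z$ be separated, and let $\mathcal Q$ be a family of patterns whose elements and facts belong to $Z$. If $Z\models\sigma_Q$ for all $Q\in\mathcal Q$, then $Z$ is a substructure and a $t$-retract of*
$$M(Z,\mathcal Q)=Z\cup\bigcup_{Q\in\mathcal Q}F_Q,$$
*where the sets $F_Q\setminus Q$ are taken fresh and pairwise disjoint.*

*Proof.* We make all choices once for each isomorphism type of $Q$. Call a formula with free variables among $\vec x$ *small* if it is built from relational atoms by $\wedge$ and $\exists$ and has quantifier rank at most $t$. There are finitely many small formulas up to equivalence.

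For each small formula that $\phi_Q$ does not imply over $\mathcal K$, choose a member of $\mathcal K$ and a match of $\phi_Q$ in it at which the formula fails. Let $F_Q$ be the product of these structures and one further factor, which has all possible facts on a nonempty superset of the domain of $Q$. That factor is a strictly-homomorphic preimage of the trivial structure, so $F_Q\in\mathcal K$. The matches and the inclusion give an injective homomorphism $Q\to F_Q$, which we regard as an inclusion. Every small formula true of $\vec x$ in $F_Q$ is true in each factor, and so follows from $\phi_Q$ over $\mathcal K$.

Let the head of $\sigma_Q$ be the conjunction of the facts of $\mathbb E_t(F_Q,F_Q[Q])$, with the words as existential variables. The map $\varepsilon$ shows that this head holds in $F_Q$. Nesting the quantifiers along the prefix order turns it into a small formula. Thus $\sigma_Q$ holds in $\mathcal K$.

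Now take $Z$ and $\mathcal Q$ as in the statement, and put $M=M(Z,\mathcal Q)$. Each $\sigma_Q$ provides a homomorphism $g_Q:\mathbb E_t(F_Q,F_Q[Q])\to Z$ that fixes $Q$. In particular the facts of $F_Q[Q]$ hold in $Z$, so $Z$ is a substructure of $M$.

Define $g:\mathbb E_t(M,Z)\to Z$ as follows. It fixes $Z$ and sends a word ending in $Z$ to its last letter. It sends a word $w$ ending in $F_Q\setminus Q$ to $g_Q(w')$, where $w'$ is $w$ with the letters outside $F_Q$ deleted. A fact lying over a fact of $Z$ is clearly preserved. A fact lying over a fact of $F_Q$ is preserved because the deletion keeps words comparable and $g_Q$ is a homomorphism. ∎

*Proof of Theorem 5.* (Only-if) Use Propositions 2 and 4 and the fact that first-order classes are in AC⁰.

(If) Take $r$ and $t$ from Lemma 6 and Theorem 7. Let $\Sigma$ consist of the rules $\sigma_Q$ for the patterns $Q$ whose unnamed elements form a clique of size at most $r$. There are finitely many such patterns up to isomorphism, so $\Sigma$ is a finite set of clique-guarded TGDs true in $\mathcal K$.

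Let $Z\models\Sigma$. By passing to a strictly-homomorphic preimage we may assume that $Z$ is separated. Let $\mathcal Q$ consist of all substructures $Z[U]$ that are patterns of the above kind, and put $M=M(Z,\mathcal Q)$. Since $Z$ is a substructure of $M$, we have $F_Q[Q]=Q$, and each $F_Q$ is a substructure of $M$.

Suppose that $U$ is a minimal uncertified set in $M$. By Lemma 6 it is a clique. If it meets some $F_Q\setminus Q$, it therefore lies in $F_Q$. Otherwise Lemma 6 gives $Z[U]\in\mathcal Q$, so again $U$ lies in some $F_Q$. Both cases contradict (C1). Hence $M\in\mathcal K$, and $Z\in\mathcal K$ by Lemma 8 and Theorem 7. ∎

### 3.3 Guarded TGDs

A *coherent union* is the union of a finite coherent family, which may have more than two members.

**Proposition 9.** *Guarded TGDs are preserved under coherent unions.*

*Proof.* A match of the body lies inside the member that supplies the guard, or inside any member if the body is empty. That member is a substructure of the union, so the head is satisfied there. ∎

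**Example 10.** The rule
$$E(x,y)\wedge E(y,z)\wedge E(x,z)\to P(x)$$
is clique-guarded, so it is preserved under disjoint unions. Consider the three two-element structures with the single facts $E(a,b)$, $E(b,c)$ and $E(a,c)$, respectively. They form a coherent family of models whose union is not a model. Hence the rule is not equivalent to any set of guarded TGDs.

Disjoint unions therefore do not single out the guarded TGDs, contrary to Theorem 20 of [Zhang et al., 2020] (arXiv numbering). Coherent unions do.

**Theorem 11.** *A class of finite structures is definable by a finite set of guarded TGDs iff it is admissible, closed under coherent unions, and in* AC⁰.

*Proof.* (Only-if) Use Propositions 2 and 9.

(If) Take $t$ from Theorem 7. Let $\Sigma$ consist of the rules $\sigma_Q$ for the patterns that have no unnamed elements or have all of them in one fact. It is a finite set of guarded TGDs true in the class $\mathcal K$.

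For a separated model $Z$ of $\Sigma$, let $\mathcal Q$ consist of the structures $Z[U]$ where $U$ is empty or is the set of elements of a fact. As before, $F_Q[Q]=Q$, so the $F_Q$ form a coherent family. Its union is $M(Z,\mathcal Q)$ up to isolated elements, which do not affect membership in $\mathcal K$ (Appendix A.2). Thus $M(Z,\mathcal Q)\in\mathcal K$, and $Z\in\mathcal K$ by Lemma 8 and Theorem 7. ∎

### 3.4 Linear TGDs

Ten Cate et al. [2015] showed that, among finite sets of TGDs, closure under arbitrary unions characterizes definability by linear TGDs in the finite. The class need not be given by TGDs.

**Theorem 12.** *A class of finite structures is definable by a finite set of linear TGDs iff it is admissible, closed under unions, and in* AC⁰.

*Proof.* (Only-if) A match of a linear body in a union is a match in one of the members. The other conditions follow as before.

(If) Argue as for Theorem 11, using the patterns with at most one fact. For a separated model $Z$, let $\mathcal Q$ consist of all such patterns whose facts belong to $Z$. Up to isolated elements, $M(Z,\mathcal Q)$ is the union of the $F_Q$, so it lies in $\mathcal K$. Then $Z\in\mathcal K$ by Lemma 8 and Theorem 7. ∎

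Theorems 5, 11 and 12 have the following immediate consequences.

**Corollary 13.** *Let $\mathcal L$ be the language of linear, guarded or clique-guarded TGDs. Over finite structures:*

1. *A first-order sentence, which may use built-in relations invariantly, is equivalent to a finite set of $\mathcal L$-rules iff its class of models is admissible and closed under unions, coherent unions or disjoint unions, respectively.*
2. *An arbitrary set of $\mathcal L$-rules over a finite signature is equivalent to some finite set of $\mathcal L$-rules iff its class of models is in* AC⁰.

**Example 14.** For each $m$, take the linear TGD with empty body asserting that there is a directed walk of length $m$. The finite models of these rules are the digraphs with a directed cycle. This class is in NL and has all the closure properties above, but it is not first-order definable. So AC⁰ cannot be replaced by NL.

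## 4 Application: Complexity of Rewritability

The *finite rewritability problem* for a language $\mathcal L$ takes a signature and a first-order sentence as input. It asks whether the sentence is equivalent over finite structures to a finite set of $\mathcal L$-rules.

**Theorem 15.** *The finite rewritability problem is coRE-complete for linear, guarded and clique-guarded TGDs. It is $\Sigma^0_2$-complete for TGDs, EDs, DEDs and GDs.*

*Proof.* For the first three languages, Corollary 13 shows that a negative answer is witnessed by finitely many finite structures that violate a closure condition. This gives membership in coRE.

For hardness we reduce from finite unsatisfiability, which is coRE-hard by Trakhtenbrot's theorem. Given $\chi$, consider $\neg(\chi\wedge\forall x\,P(x))$ with $P$ fresh. If $\chi$ has no finite model, this sentence is equivalent in the finite to the empty set of rules. Otherwise it has a finite countermodel. Adding an isolated element turns the countermodel into a model, so the models are not closed under retracts.

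For the other four languages, the problem asks whether some finite set of rules agrees with the input on all finite structures, which is a $\Sigma^0_2$ condition. Hardness follows from Theorem 3, since $\mathrm{FIN}$ is $\Sigma^0_2$-complete [Soare, 1987]. ∎

Zhang et al. [2020] state coRE-completeness for GDs. That bound holds for their preservation property, but by Theorem 15 it does not hold for finite rewritability.

More generally, consider a condition of the form "whenever $A_1,\dots,A_m$ satisfy the sentence and $(A_1,\dots,A_m,B)\in\mathcal R$, so does $B$". If $\mathcal R$ is a relation on finite structures that is recursively enumerable uniformly in the signature, the condition is in coRE. Hence no finite list of such conditions characterizes TGDs, EDs, DEDs or GDs within first-order logic in the finite.

## 5 Conclusion and Related Work

Over finite structures, linear, guarded and clique-guarded TGDs are characterized by closure properties within AC⁰, while TGDs and the larger languages above have no effective characterization of this kind even within first-order logic. We do not settle whether the AC⁰ characterization extends to frontier-guarded TGDs or to disjunctive guarded rules. Our proof needs both disjoint unions and direct products, and each of these languages lacks one of them.

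The closest results are those of Zhang et al. [2020] and ten Cate et al. [2015], which start from finite sets of rules, and those of Makowsky and Vardi [1986], Console et al. [2021] and Calautti et al. [2025], which obtain finite rule sets from conditions with numerical parameters. The gluing of models in Lemma 8 follows Zhang et al. [2020]. Within first-order logic, Otto [2012; 2013] characterized the guarded fragment and the bounded-width guarded negation fragments in the finite. Bárány et al. [2018] relate guarded negation to frontier-guarded TGDs.

The homomorphism preservation theorem in the finite is due to Rossman [2008]. The idea of proving preservation theorems from circuit lower bounds, by blowing up a coloured graph along a path, is from [Rossman, 2017]. That argument uses the minimal cores of a class. The classes in our proof are not known in advance to have minimal members, and Lemma 17 takes their place. The other main addition is the induction in Appendix A.4, which is needed because the witnesses for one rule can trigger further rules.

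## A Appendix: Detailed Proofs

### A.1 Proof of Theorem 3

The coding of halting computations in Trakhtenbrot's theorem [Libkin, 2004] gives a sentence, computable from $e$, whose finite models have bounded size iff $e\in\mathrm{FIN}$. Add a linear order with least element $o$ and a successor function $\mathit{suc}$ that fixes the last element. Skolemize, replace equality by a relation $\approx$, and add the congruence axioms.

The result is an equality-free universal sentence $\theta=\forall\vec x\,\theta_0$ with function symbols. The number of $\approx$-classes in its finite models is bounded iff $e\in\mathrm{FIN}$. In a model with at most $N$ classes, every element is equivalent to $\mathit{suc}^j(o)$ for some $j<N$.

Consider algebras with the Boolean operations $\sqcap,\sqcup,-,0,1$, the function symbols of $\theta$, and an operation $f_R$ for each relation symbol $R$ of $\theta$, including $\approx$. Translating relations and connectives turns $\theta_0$ into a term $f_{\theta_0}$. We impose the laws of Boolean algebra and the identity $f_{\theta_0}=1$.

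The signature of $\varphi_e$ has a relation for the graph of each operation, a binary relation $E$, and a ternary relation $H$. Write $D(x)$ for $E(x,x)$. Atoms containing terms abbreviate the evident conjunctive queries over the graphs. Let $\Sigma$ be a finite set of TGDs expressing the following.

- $E$ is symmetric and transitive.
- The graphs lie in $D$ and are total on $D$, invariant under $E$, and single-valued up to $E$. The identities hold up to $E$.
- The last two arguments of $H$ lie in $D$, and $H$ is invariant under $E$ in these arguments.
- The following two rules hold:
$$H(y,z,1)\wedge D(z')\to H(y,z',f_\approx(z,z')),\tag{1}$$
$$H(y,z,b)\wedge H(y,z,b')\to H(y,z,b\sqcup b').\tag{2}$$

Let $\varphi_e$ be the conjunction of $\Sigma$ and
$$\psi=\exists y\,\forall z\,(D(z)\to H(y,z,1)).$$

*Item 1.* The sentence $\psi$ holds in the trivial and sharp structures. It is equality-free, so strictly-homomorphic images and preimages preserve it. It passes to a product by pairing the witnesses, and to a retract by taking the image of the witness. Proposition 2 covers $\Sigma$.

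*Item 2.* Let $N\ge1$ bound the number of classes. We show that on finite models of $\Sigma$, the sentence $\psi$ is equivalent to the TGD
$$\exists y\bigwedge_{j<N}H(y,\mathit{suc}^j(o),1).$$
Clearly $\psi$ implies this TGD. For the converse, note that $D/E$ is a finite algebra satisfying the identities. Each atom $\alpha$ of its Boolean reduct defines a model of $\theta$ on $D/E$, in which $R(\vec x)$ holds iff $\alpha\le f_R(\vec x)$. Hence, for every $z$, the join of the elements $f_\approx(\mathit{suc}^j(o),z)$ with $j<N$ lies above every atom, and so equals $1$. If $y$ witnesses the TGD, rules (1) and (2) now give $H(y,z,1)$.

*Item 3.* Let $e\notin\mathrm{FIN}$, and suppose that $\varphi_e$ is equivalent in the finite to a set of GDs with at most $m$ variables each. Choose a finite model $A$ of $\theta$ with more than $m$ elements in which $\approx$ is equality. Take a nontrivial finite Boolean algebra $\mathbb B$ with a surjection $\pi:\mathbb B\to A$. Interpret the function symbols of $\theta$ on $\mathbb B$ so that they commute with $\pi$. Let $f_R(\vec x)$ be $1$ if $R(\pi\vec x)$ holds in $A$, and $0$ otherwise. Let $E$ be equality on $\mathbb B$.

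Add a new element $y_a$ for each $a\in A$. For $z,b\in\mathbb B$, let $H(y_a,z,b)$ hold iff $b=0$ or $\pi(z)\ne a$. The resulting structure $B$ satisfies $\Sigma$ but not $\psi$. Adding one more element $y_*$, with $H(y_*,z,b)$ for all $z,b\in\mathbb B$, gives a model $B^*$ of $\varphi_e$.

A match in $B$ of the body of one of the GDs extends to a match of a head disjunct in $B^*$. This match uses at most $m$ elements, so some $a\in A$ is not the $\pi$-image of any of them. Replacing $y_*$ by $y_a$ preserves all atoms of the match and leaves the universal variables unchanged. Hence $B$ satisfies all the GDs, a contradiction. ∎

### A.2 Networks and Coloured Graphs

From now on $\mathcal K$ is admissible, closed under disjoint unions, and in AC⁰.

Adding isolated elements to a structure $A$ does not change its membership in $\mathcal K$. Indeed, $A$ is a retract of the enlarged structure. Conversely, the product of $A$ with the sharp structure is $A$ with $|A|$ isolated elements added. Repeating this and taking a retract yields any number of them.

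Fix $k$. A map $I$ from $(k,n)$-networks to structures is *$\rho$-simple* if for each $n$ there is a list of $O(n^\rho)$ structures of size $O(1)$, called *pieces*, as follows. The pieces interpret the constants alike. Each piece carries a conjunction of literals in the edge bits, and $I(\Gamma)$ is the union of the pieces whose conjunctions hold in $\Gamma$. The hidden constants may depend on anything except $n$.

**Lemma 16.** *For every $\rho\ge1$ there is $k(\rho)\ge2$ such that, for $k=k(\rho)$, no $\rho$-simple map sends exactly the linked networks into $\mathcal K$, or exactly the unlinked ones.*

*Proof.* Let $\mathcal K$ have circuits of depth $d$ and size $O(N^c)$, with $c\ge1$. Pad $I(\Gamma)$ with isolated elements so that its domain is the union of the domains of all pieces. This domain has size $O(n^\rho)$, and each fact is computed by a disjunction of the given conjunctions. A map as in the statement would thus give circuits of depth $d+3$ and size $O(n^{\rho c})$ for deciding whether $\Gamma$ is linked. Choose $k(\rho)$ by Theorem 1. ∎

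Let $D$ be a finite set of colours. A *$D$-graph* is a finite simple graph properly coloured by $D$, and a *morphism* is a colour-preserving graph homomorphism. Let $\Delta_D$ be the complete graph on $D$. Let $\Theta_h$ be the $D$-graph on $D^{\le h}$ in which each word is coloured by its last letter and comparable words of different colours are adjacent.

A *band* in a $D$-graph $G$ is a sequence $V_0,\dots,V_k$ of pairwise disjoint, possibly empty sets of vertices. An edge is *tight* if it joins $V_\ell$ to $V_{\ell'}$ with $|\ell-\ell'|\le1$.

Given a band and a network $\Gamma$, form $G_\Gamma$ by replacing each $x\in V_\ell$ with copies $(x,q)$ for $q\in L_\ell$. Every other vertex keeps a single copy. Copies of $x$ and $y$ are adjacent iff $x$ and $y$ are, with one restriction: if $xy$ is tight, then $(x,q)$ and $(y,q')$ are adjacent only if $q=q'$ or $qq'$ is an edge of $\Gamma$. The projection $G_\Gamma\to G$ is a morphism.

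Let $\Gamma_0$ be the $(k,2)$-network made of two disjoint paths, the first through layers $0,\dots,k-1$ and the second through layers $1,\dots,k$. We call $G_{\Gamma_0}$ the *cut* of $G$ along the band. There are morphisms
$$G\to G_\Gamma\ \text{ if $\Gamma$ is linked},\qquad G_\Gamma\to G_{\Gamma_0}\ \text{ if $\Gamma$ is unlinked}.\tag{3}$$
The first follows the path from $s$ to $s'$. The second sends the component of $s$ to the first path and all other nodes to the second.

**Lemma 17.** *Let $k\ge2$. From any $D$-graph, some finite sequence of cuts leads to a graph with a morphism to $\Theta_{k(k+1)/2}$.*

*Proof.* Start from the given graph $G_0$ and build $G_0\leftarrow G_1\leftarrow\cdots$, where each graph is a cut of the previous one. Each $G_m$ has finitely many bands. By dovetailing, arrange that for every band of every $G_m$, its preimage in some $G_{m'}$ with $m'\ge m$ is the band used to form $G_{m'+1}$.

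Let $L$ be the inverse limit of the vertex sets. It is a compact Hausdorff space in which disjoint closed sets are separated by clopen sets, and each clopen set is the preimage of a subset of some $G_m$. Call two points of $L$ adjacent if all their projections are adjacent. This relation is closed. The construction gives the following property.

> (†) For every band $V_0,\dots,V_k$ of clopen subsets of $L$ there is a clopen $Y\supseteq V_0$, disjoint from $V_k$, such that no tight edge has exactly one end in $Y$.

Indeed, the band is the preimage of a band that is cut at some stage. Take for $Y$ the preimage of the set of vertices $(x,q)$ of that cut with $q$ on the first path of $\Gamma_0$.

In particular, $L$ has no path on $k+1$ distinct vertices. Disjoint clopen neighbourhoods of these vertices would violate (†).

Call a closed set $F\subseteq L$ *$h$-flat* if, for some $m$, the subgraph of $G_m$ induced by the projection of $F$ has a morphism to $\Theta_h$. The same then holds for all larger $m$. Closed subsets of $h$-flat sets are $h$-flat. Every $h$-flat set has an $h$-flat clopen neighbourhood, namely the preimage of its projection. A finite union of pairwise disjoint and non-adjacent $h$-flat sets is $h$-flat, because by compactness their projections are disjoint and non-adjacent for large $m$.

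*Claim.* A closed set $F$ containing no path on more than $h$ vertices is $h(h+1)/2$-flat.

We use induction on $h$. For $h=0$ the set is empty. Let $h>0$, and write "flat" for $h(h+1)/2$-flat.

First let $E$ be a connected component of the graph $F$. It is a ball of radius $h$ in $F$, so it is closed by compactness. Fix a longest path in $E$, and let $w_1,\dots,w_j$ be its distinct colours, so $j\le h$. Let $E'$ be the closed set of points of $E$ with other colours. Any two longest paths of a connected graph meet, so $E'$ has no path on $h$ vertices. By induction, some projection of $E'$ has a morphism $\lambda$ to $\Theta_{h(h-1)/2}$.

On the corresponding projection of $E$, send the vertices of colour $w_i$ to the word $w_1\cdots w_i$, and every other vertex $x$ to $w_1\cdots w_j\lambda(x)$. This is a morphism, so $E$ is flat.

Let $N_0$ be a flat clopen neighbourhood of $E$. Choose clopen sets $N_0\supseteq N_1\supseteq\dots\supseteq N_{k-1}\supseteq E$ such that no point of $F\cap N_{i+1}$ is adjacent to a point of $F\setminus N_i$. This is possible because the neighbours of $F\setminus N_i$ in $F$ form a closed set disjoint from $E$. Consider the band
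$$N_{k-1},\ \ N_{k-2}\setminus N_{k-1},\ \ \dots,\ \ N_0\setminus N_1,\ \ L\setminus N_0 .$$
Every edge of $F$ is tight for it. By (†) there is a clopen $Y$ with $E\subseteq Y\subseteq N_0$ that no edge of $F$ leaves.

Finitely many such sets $Y_1,\dots,Y_l$ cover $F$. The sets $(F\cap Y_i)\setminus(Y_1\cup\dots\cup Y_{i-1})$ are flat, disjoint and non-adjacent. This proves the claim.

Thus $L$ is $k(k+1)/2$-flat, as witnessed in some $G_m$. By König's lemma, the image of $G_{m'}$ in $G_m$ equals the projection of $L$ for large $m'$. Such a $G_{m'}$ has the required morphism. ∎

### A.3 Proof of Lemma 6

Let $U$ be a minimal uncertified set in $A$. It contains no named element. For each $u\in U$, let $B_u\in\mathcal K$ and $h_u:B_u\to A$ certify $U\setminus\{u\}$. We take the elements of $B_u$ outside $A[U\setminus\{u\}]$ to be fresh.

If distinct $u,v\in U$ were non-adjacent in $A[U]$, the disjoint union $B_u\cup B_v$ would certify $U$. If $u$ were isolated in $A[U]$, then $B_u$ with $u$ added as an isolated element would certify $U$. So $U$ is a clique of $A[U]$ without isolated elements. In particular, a separated structure belongs to $\mathcal K$ as soon as all its cliques are certified.

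Let $a\ge1$ bound the arities and put $k=k(a)$. We show that $|U|\le k$. Otherwise choose distinct $u_0,\dots,u_k\in U$, and let $G=\Delta_U$ with the band $\{u_0\},\dots,\{u_k\}$.

For a network $\Gamma$, the domain of $I(\Gamma)$ consists of $C$, the vertices of $G_\Gamma$, and a fresh copy $B'_u$ of the domain of each $B_u$. Its facts are as follows.

- For each clique $Q$ of $G_\Gamma$, put the pullback of $A[U]$ on $C\cup Q$.
- For each such $Q$ and each colour $u$ missing from $Q$, put the pullback of $B_u$ on $C\cup Q\cup B'_u$.

There are $O(n^a)$ possible facts, and each is present iff its vertices from $G_\Gamma$ are pairwise adjacent. So $I$ is $a$-simple. The colouring and the maps $h_u$ give a homomorphism $h:I(\Gamma)\to A$.

If $\Gamma$ is linked, $G_\Gamma$ has a clique $Q$ with all colours, and $h$ maps $I(\Gamma)[Q]$ isomorphically onto $A[U]$. By (C2), $Q$ is uncertified, so $I(\Gamma)\notin\mathcal K$.

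If $\Gamma$ is unlinked, every clique of $G_\Gamma$ misses a colour. A clique of $I(\Gamma)$ meets at most one $B'_u$, and in that case it has no vertex of $G_\Gamma$ of colour $u$. So every clique lies in one of the sets $C\cup Q\cup B'_u$. Such a set induces a strictly-homomorphic preimage of $B_u$, so the clique is certified. Hence $I(\Gamma)\in\mathcal K$.

This contradicts Lemma 16. ∎

### A.4 Proof of Theorem 7

Take $r$ from Lemma 6, enlarged so that it is at least $2$ and at least every arity. Put
$$k=k(r),\qquad t=\max\{r,\ k(k+1)/2\}.$$

A *pair* $(Z,M)$ consists of a separated $M\in\mathcal K$ and a $t$-retract $Z$ of $M$. The map $\varepsilon$ shows that $(M,M)$ is a pair. Finite products of pairs are pairs, since projecting letter by letter maps $\mathbb E_t(\prod M_j,\prod Z_j)$ to each $\mathbb E_t(M_j,Z_j)$. We must prove that $Z\in\mathcal K$ for every pair. We attach copies of $M$ to all small subsets of a copy of $Z$, and then remove them again.

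Let $W$ be a structure with a homomorphism $p:W\to M$, which we call its *colouring*. A set $U$ of unnamed elements is *exact* if $p$ is strict on $W[U]$. The *filler* at an exact set $U$ is the pullback of $M$ on $C\cup U\cup M_U$, where $M_U$ is a fresh copy of the domain of $M$. It belongs to $\mathcal K$.

For a family $\mathcal F$ of exact sets, $W+\mathcal F$ is the union of $W$ and the fillers at these sets. It is again coloured by $M$, and $W$ and the fillers are substructures of it. For an exact set $V$, let $\langle V\rangle$ be the family of its subsets of size at most $r$. Let $\langle V\rangle_S$ consist of those members $U$ with $S\not\subseteq U$. We note three facts.

- **(F1)** $W+\mathcal F\in\mathcal K$ iff $W$ is certified in $W+\mathcal F$. This follows from Lemma 6, since a clique not contained in $W$ lies in a filler.
- **(F2)** If $W+\mathcal F\in\mathcal K$ and $\mathcal F\subseteq\mathcal F'$, then $W+\mathcal F'\in\mathcal K$, by closure under disjoint unions.
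- **(F3)** If $V$ is exact and $W$ has domain $C\cup V$, then $W+\langle V\rangle\in\mathcal K$, since every clique of size at most $r$ lies in a filler.

A *configuration of order $i$* consists of a pair $(Z,M)$, a structure $W$ coloured by $M$, an exact set $V\subseteq W$ and a set $S\subseteq V$, such that
$$|S|=i,\qquad p(V)=p(V\setminus S)=Z,\qquad W+\langle V\rangle\in\mathcal K.$$
We prove the following statement by downward induction on $i$.

> $(*_i)$ In every configuration of order $i$, we have $W+\langle V\rangle_S\in\mathcal K$.

Statement $(*_{r+1})$ holds because then $\langle V\rangle_S=\langle V\rangle$.

Statement $(*_0)$ gives the theorem. Let $V$ be a fresh copy of the domain of $Z$, and let $W$ be the pullback of $M$ on $C\cup V$. By (F3) this is a configuration with $S=\emptyset$. The family $\langle V\rangle_\emptyset$ is empty, so $W\in\mathcal K$. Finally, $Z$ is a strictly-homomorphic image of $W$.

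Now let $i\le r$ and assume $(*_{i+1})$. The first claim removes the fillers at proper supersets of $S$, and the second removes the filler at $S$.

**Claim 1.** *In every configuration of order $i$, the structure $W^*=W+(\langle V\rangle_S\cup\{S\})$ belongs to $\mathcal K$.*

*Proof.* Put $T=V\setminus S$, and let $\Gamma$ be a $(k,n)$-network. For each node $q$ take a copy $T_q$ of $T$ with the same colours, where $T_s=T$ and the other copies are fresh. Put $V_q=S\cup T_q$. A *block* is a set $V_q$, or a set $V_q\cup V_{q'}$ for an edge $qq'$.

Let $W_\Gamma$ be the union of $W$ and the pullbacks of $M$ on $C\cup R$ for all blocks $R$. The blocks are exact in $W_\Gamma$, and $W$ is a substructure because $V$ is exact.

The *anchors* are $s'$ and all nodes other than $s$ that have no neighbour in the preceding layer. Obtain $I(\Gamma)$ from $W_\Gamma$ by filling the sets in $\langle R\rangle_S$ for all blocks $R$, and the sets in $\langle V_q\rangle$ for all anchors $q$. The map $I$ is $2$-simple, hence $r$-simple.

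*If $\Gamma$ is linked, then $I(\Gamma)\in\mathcal K$.* Start with the family $\mathcal F=\bigcup_R\langle R\rangle$, where $R$ ranges over the blocks. Since $\Gamma$ has no triangles, each clique of $W_\Gamma+\mathcal F$ lies in $W$, in a block, or in a filler. Those in $W$ are certified by the substructure $W+\langle V\rangle$. The others lie in a filler if they have at most $r$ elements. So $W_\Gamma+\mathcal F\in\mathcal K$.

We now shrink $\mathcal F$ while keeping this membership. As $\Gamma$ is linked, every component contains an anchor. Choose one as its root, and process the non-root nodes in order of decreasing distance from their roots. When processing $q$, we delete only sets that meet $T_q$.

Let $q'$ be the neighbour of $q$ towards the root, and put $R=V_q\cup V_{q'}$. Neither node has been processed yet, so $\langle R\rangle\subseteq\mathcal F$. While $R$ contains some $x\in T_q$, apply $(*_{i+1})$ to
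$$\text{the structure } W_\Gamma+(\mathcal F\setminus\langle R\rangle),\quad\text{the exact set } R,\quad\text{the subset } S\cup\{x\}.$$
This is a configuration, since $R\setminus(S\cup\{x\})$ contains $T_{q'}$ and $p(T_{q'})=Z$. So we may delete from $\mathcal F$ all subsets of $R$ that contain $S\cup\{x\}$. Then replace $R$ by $R\setminus\{x\}$, which keeps $\langle R\rangle\subseteq\mathcal F$.

When the loop ends, no remaining subset of $V_q\cup V_{q'}$ both contains $S$ and meets $T_q$. After all nodes are processed, every remaining set that contains $S$ lies in $V_q$ for a root $q$. All remaining sets are thus filled in $I(\Gamma)$, and (F2) gives $I(\Gamma)\in\mathcal K$.

*If $\Gamma$ is unlinked, some homomorphism $I(\Gamma)\to W^*$ is the identity on $W$.* Here the component of $s$ has no anchor. For each node $q$ in it, map $T_q$ naturally to $T$. A filled set $U$ that meets such a $T_q$ does not contain $S$, so its image $U'$ belongs to $\langle V\rangle_S$. Map $M_U$ naturally to $M_{U'}$. Send every remaining element outside $W$ to the element of its colour in $M_S$.

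This map preserves colours. It sends each block and each filler into $C\cup V$ or into a single filler of $W^*$, so it is a homomorphism.

Suppose that $W^*\notin\mathcal K$. By (F1), $W$ is uncertified in $W^*$. By (C2), it is then uncertified in $I(\Gamma)$ for every unlinked $\Gamma$. So $I(\Gamma)\in\mathcal K$ exactly when $\Gamma$ is linked, contrary to Lemma 16. ∎

**Claim 2.** *In every configuration of order $i$, the structure $W'=W+\langle V\rangle_S$ belongs to $\mathcal K$.*

*Proof.* Put $P=C\cup S$, and let $D$ be the domain of $M$. For a $D$-graph $G$, extend $p$ to $G$ by its colouring. Let $X(G)$ be the union of the pullbacks of $M$ on $P\cup Q$ over all cliques $Q$ of $G$. In particular, $X(\Delta_D)$ is a copy of the filler at $S$.

A *cell* is a set $U=S'\cup Q$ of size at most $r$, where $S'\subseteq S$ and $Q$ is a clique of $G$. We attach a structure $H_U$ to each cell.

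Let $\mathcal G_U$ be the set of homomorphisms $X(G)[U]\to Z$ that agree with $p$ on $S'$. Form the pair
$$(Z',M')=\big(M\times Z^{\mathcal G_U},\ M\times M^{\mathcal G_U}\big).$$
Colour each $u\in C\cup U$ by the element $(p(u),(\gamma(u))_{\gamma\in\mathcal G_U})$ of $Z'$. Let $V'$ consist of $U$ and a fresh copy of the domain of $Z'$. Take the pullback of $M'$ on $C\cup V'$, and add fillers over $M'$ at the sets in $\langle V'\rangle_S$. The result is $H_U$. It has the following properties.

- $H_U[U]=X(G)[U]$, because the first coordinate of the colouring is strict on $X(G)[U]$ and the other coordinates are homomorphisms.
- If $S\not\subseteq U$, then $\langle V'\rangle_S=\langle V'\rangle$, so $H_U\in\mathcal K$ by (F3).
- If $S\subseteq U$, then $H_U$ together with a filler over $M'$ at $S$ belongs to $\mathcal K$. This follows from (F3) and Claim 1, applied to the pair $(Z',M')$.

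For $U=S\cup Q$, the structure $H_U$ depends, up to an isomorphism fixing $P$, only on the set of colours of $Q$. For each set of at most $r-i$ colours, fix a *reference copy* of this structure whose elements outside $P$ are fresh.

Let $\Phi(G)$ be the union of $W'$, the reference copies, $X(G)$ and all the $H_U$, where the sets $H_U\setminus(C\cup U)$ are fresh and pairwise disjoint. This family is coherent, since on every overlap both members carry the pullback of $M$. Call $G$ *sufficient* if $W'$ and each reference copy are certified in $\Phi(G)$.

*(a) $G$ is sufficient iff $\Phi(G)\in\mathcal K$.* One direction is (C1). Suppose that $G$ is sufficient. A clique of $\Phi(G)$ of size at most $r$ lies in $W'$, in a reference copy, or in some $H_U$, because such a clique inside $S\cup G$ is a cell. So it suffices to certify each $H_U$.

If $S\not\subseteq U$, then $H_U\in\mathcal K$. If $S\subseteq U$, map the matching reference copy isomorphically onto $H_U$ and fix everything else. This is an endomorphism of $\Phi(G)$, since the reference copy meets the rest only in $P$. Now apply (C2).

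*(b) If $G$ is sufficient and has a morphism to $G'$, then $G'$ is sufficient.* A morphism preserves colours and is injective on cliques. So it extends to a homomorphism $\Phi(G)\to\Phi(G')$ that fixes $W'$ and the reference copies. Apply (C2).

*(c) $\Delta_D$ is sufficient.* The structure $W'\cup X(\Delta_D)$ is a copy of $W^*$, so it certifies $W'$ by Claim 1. A reference copy together with a filler over $M'$ at $S$ belongs to $\mathcal K$. The first coordinate maps that filler into $X(\Delta_D)$ and fixes $P$. Hence the reference copy is certified.

*(d) Every cut of a sufficient graph is sufficient.* For a fixed graph $G$ and band, the map $\Gamma\mapsto\Phi(G_\Gamma)$ is $r$-simple. Indeed, each $H_U$ and each fact of $X(G_\Gamma)$ is present iff certain vertices, at most $r$ in number, are pairwise adjacent. If $G$ were sufficient and its cut were not, then (3), (a) and (b) would give $\Phi(G_\Gamma)\in\mathcal K$ exactly for linked $\Gamma$. This contradicts Lemma 16.

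By (b), (c), (d) and Lemma 17, the graph $\Theta_t$ is sufficient. We finish by constructing a homomorphism $f:\Phi(\Theta_t)\to W'$ that is the identity on $W'$.

Applying $p$ to $P$ and fixing the words gives a homomorphism $X(\Theta_t)\to\mathbb E_t(M,Z)$. Since $Z$ is a $t$-retract, we obtain a homomorphism $g:X(\Theta_t)\to Z$ that agrees with $p$ on $P$. Choose a map $\iota:Z\to V\setminus S$ with $p\circ\iota=\mathrm{id}$, and put $f=\iota\circ g$ on the words. As $V$ is exact, $f$ preserves the facts of $X(\Theta_t)$.

For a cell $U$, the restriction $\gamma$ of $g$ to $C\cup U$ belongs to $\mathcal G_U$. Let $\pi:M'\to M$ be the projection to coordinate $\gamma$. It maps $Z'$ into $Z$. Put $f=\iota\circ\pi$ on the fresh copy of $Z'$ in $H_U$. On all of $C\cup V'$, the map $p\circ f$ is then the $M'$-colouring followed by $\pi$, so $f$ preserves the facts there.

Moreover, $f$ sends $V'\setminus S$ into $V\setminus S$. Hence every $U'\in\langle V'\rangle_S$ has $f(U')\in\langle V\rangle_S$, and we use $\pi$ to map the filler at $U'$ to the filler at $f(U')$. This defines $f$ on $H_U$.

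Since $t\ge r$, every set of at most $r$ colours is the colour set of a clique of $\Theta_t$. So each reference copy has an isomorphism, fixing $P$, to some $H_U$ in $\Phi(\Theta_t)$. Define $f$ on the reference copy through this isomorphism.

The set $W'$ is certified in $\Phi(\Theta_t)$. Applying (C2) to $f$ shows that it is certified in $W'$ itself, so $W'\in\mathcal K$. ∎

Claim 2 is statement $(*_i)$. This completes the induction and the proof of Theorem 7. ∎
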